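# Closed-form error bounds for physics-informed neural networks: when they can be tight and what they cost

Claude

*Autonomous unpublished manuscript*

## Abstract

The error of a physics-informed neural network (PINN) on a scalar first-order ODE can be bounded tightly by nested integrals of its residual. For nonlinear systems, the known formulas of this kind are Grönwall-type estimates, which can grow exponentially while the error stays small. In this work, we show that this gap cannot be closed. We consider all formulas built from finitely many integrals, maxima and arbitrary continuous functions. Such a formula can be tight if and only if the Jacobians of the system are simultaneously triangularizable. For a class of systems that includes the pendulum, every formula of fixed size grows at essentially the full Grönwall rate on some uniformly stable problem. We also construct bounds with $O(\log T)$ integrals that are accurate for stable problems on an interval of length $T$, and prove that this order is optimal.

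## 1 Introduction

Physics-informed neural networks solve a differential equation by minimizing its residual (Lagaris et al., 1998; Raissi et al., 2019). To replace a numerical solver they need an error bound, preferably one that can be evaluated without solving another differential equation.

The *a posteriori* bounds available for ODEs are of three kinds: i) explicit integrals of the residual against the exact linearized propagator, known for linear equations with constant coefficients (Liu et al., 2023) and for scalar first-order equations (Chantada et al., 2024); ii) Grönwall-type bounds, which apply to any system but grow at a rate set by a Lipschitz or one-sided Lipschitz constant (Dahlquist, 1958; Hillebrecht and Unger, 2022; Huseynov et al., 2026); and iii) methods that solve an adjoint equation or train further networks (Estep, 1995; Tanaka and Yatabe, 2026). Chantada et al. leave open the extension of i) to higher-order equations and systems.

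In this work, we determine the systems to which i) extends (Theorem 1). For a broad class of the remaining systems, we show that no formula of fixed size improves the exponent in ii), even on stable problems (Theorem 2). We then find how fast the size must grow to remove the exponential overestimate (Theorem 3).

The link between quadratures and solvable groups is classical (Wei and Norman, 1963; Khovanskii, 2004). It also appears in limitations of state-space models, obtained under a complexity conjecture (Merrill et al., 2024), at finite precision (Shakerinava et al., 2026), or for smooth layers (Heo et al., 2026). Those results concern the representation of a solution. An error bound only has to lie above the error, and we allow it exact arithmetic and arbitrary continuous, time-dependent integrands. Our proof is therefore topological. Its use of commutators is in the spirit of Barrington (1989).

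## 2 Methodology

We study the system

$$
\frac{du}{dt}+f(u)=h(t),\qquad u(0)=u_0,\qquad t\in I=[0,T]. \tag{1}
$$

Here $f:\mathbb R^d\to\mathbb R^d$ is fixed and smooth, and $f$ and $Df$ are $L$-Lipschitz with $L\ge1$. A *problem* consists of a smooth forcing $h$, an initial value $u_0$, and a smooth approximate solution $v$ with values in a fixed open convex set $U$. Polynomial fields are covered by cutting them off away from a bounded $U$. As in the works cited above, nothing is assumed about the architecture that produced $v$.

The residual, the error and the *defect* are

$$
r=\frac{dv}{dt}+f(v)-h,\qquad \eta=u-v,\qquad \rho=|\eta(0)|+\int_I|r|\,dt .
$$

The defect is at most $\sqrt{1+T^2}$ times the square root of the usual loss. Since $h$ is free, $v$, $r$ and $\eta(0)$ can be prescribed independently.

Let $A(x)=-Df(x)$, and let the propagator $\Phi$ solve $\Phi'=A(v(t))\Phi$ with $\Phi(0)=1$. The first term of the error series of Chantada et al. becomes

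$$
\eta_0(t)=\Phi(t)\Big[\eta(0)-\int_0^t\Phi(s)^{-1}r(s)\,ds\Big].
$$

The error satisfies $\eta'=A\eta-r+\mathcal N$ with $|\mathcal N|\le L|\eta|^2/2$. Grönwall's inequality gives

$$
|\eta(t)|\le e^{Lt}\rho,\qquad |\eta(t)-\eta_0(t)|\le\tfrac12e^{2LT}\rho^2. \tag{2}
$$

The *stability constant* of the problem is $S=\max_{s\le t}\|\Phi(t)\Phi(s)^{-1}\|$, so that $|\eta_0|\le S\rho$.

**Definition.** Let the *data* $\mathbf x(t)$ consist of $\eta(0)$, $v(t)$, $r(t)$ and finitely many derivatives of $v$ and $r$. A *closed-form bound* of depth $D\ge1$ and width $w\ge1$ computes layers

$$
z_i(t)=\int_0^t\Psi_i\big(s,\mathbf x(s),z_{<i}(s),z_{<i}(T)\big)\,ds\in\mathbb R^w,\qquad i=1,\dots,D, \tag{3}
$$

and returns $\mathcal B(t)=\Psi(t,\mathbf x(t),z(t),z(T))\in[0,\infty]$. It must satisfy $|\eta(t)|\le\mathcal B(t)$ for every problem.

The output function $\Psi$ is arbitrary. The $\Psi_i$ are continuous, apart from jumps at finitely many prescribed times. In a component without jumps, the integral may be replaced by the maximum over $[0,t]$, and we count this as one integral. All these functions may depend on $f$ and $T$.

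The formulas of kinds i) and ii) have this form, including the maxima in the Riccati bound of Chantada et al. The definition excludes an integrand that depends on its own integral, which would amount to solving a differential equation.

### 2.1 A criterion for the general case

**Theorem 1.** *(a) Suppose the matrices $Df(x)$, $x\in U$, are simultaneously triangularizable over $\mathbb C$. Then for every $T$ there is a closed-form bound with $4d+1$ integrals such that, for all problems,*

$$
|\eta(t)|\le\mathcal B(t)\le|\eta(t)|+e^{2LT}\rho^2 .
$$

*(b) Otherwise, for all $T,D,w$ there is $c>0$ with the following property. For every closed-form bound of depth $D$ and width $w$, and every sufficiently small $\rho>0$, some problem with defect $\rho$ has*

$$
|\eta(T)|\le e^{2LT}\rho^2,\qquad \mathcal B(T)\ge c\rho .
$$

For (a), pass to a triangular basis and solve for the components of $\eta_0$ one at a time. Each takes two complex integrals, one of them for the integrating factor. One more integral gives $\rho$. By Eq. (2), $\mathcal B=|\eta_0|+\frac12e^{2LT}\rho^2$ has the stated property.

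Part (b) and the lower bounds below are proved in Appendix C. They rest on Appendices A and B, which show that the propagator can be changed while all the integrals (3) keep their final values.

### 2.2 The exact rate for steerable systems

The *Grönwall rate* of the system is

$$
\Lambda=\lim_{T\to\infty}\frac1T\log\sup_v\|\Phi(T)\| .
$$

By submultiplicativity, this limit is also the infimum over $T$. By the argument of Rota and Strang (1960), it is the infimum over all norms of the one-sided Lipschitz constant of $-f$ on $U$. If $\Lambda\ge0$, one integral gives the bound

$$
\mathcal B(t)=C_\varepsilon e^{(\Lambda+\varepsilon)t}\rho+\tfrac12e^{2LT}\rho^2. \tag{4}
$$

On unstable problems, growth at rate $\Lambda$ is unavoidable. The question is whether a better formula can recognize the stable ones.

Let $\hat A$ be the traceless part of $A$. We call the system *steerable* if the $\hat A(x)$, $x\in U$, generate a nonzero semisimple Lie algebra, and the finite products of the matrices $e^{t\hat A(x)}$ with $t\ge0$ form a group. Section 3 gives examples.

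**Theorem 2.** *Let the system be steerable, with $\operatorname{tr}A\le0$ on $U$ and $\Lambda>0$. For all $D,w$ and $\varepsilon>0$ there is a constant $C$, independent of $T$, with the following property. For every $T$, every closed-form bound of depth $D$ and width $w$, and every sufficiently small $\rho>0$, some problem with defect $\rho$ has*

$$
S\le C,\qquad \max_I|\eta|\le C\rho,\qquad \mathcal B(T)\ge C^{-1}e^{(\Lambda-\varepsilon)T}\rho .
$$

Thus the exponent in Eq. (4) is optimal among formulas of any fixed size, even when they are judged only on problems whose stability constant is bounded independently of $T$.

### 2.3 An accurate bound of optimal size

**Theorem 3.** *(a) Take any system with $d\ge2$. Let $T,S_0\ge1$ and $0<\varepsilon\le1$, let $b\ge2$ be an integer, and put $\delta_0=\varepsilon/(400dL^2S_0^3T)$. There is a closed-form bound of width $bd^2$ and depth $3+\lceil\log_b(T/\delta_0)\rceil$ such that*

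$$
\mathcal B(t)\le|\eta(t)|+\varepsilon\rho\qquad\text{whenever } S\le S_0\text{ and }\rho\le\delta_0 .
$$

*(b) Let the system be steerable, with $\operatorname{tr}A=0$ on $U$ and $\Lambda>0$. There is a constant $C$, depending only on $f$ and $U$, with the following property. For every $T$, every closed-form bound of depth $D$ and width $w$, and every sufficiently small $\rho>0$, some problem with defect $\rho$ has*

$$
S\le C^D,\qquad \mathcal B(T)\ge C^{-1}\exp\!\big(T/(Cw^4)^D\big)\,\rho .
$$

Part (a) is proved in Appendix D. Call a bound *efficient* if $\mathcal B(T)\le T^2\rho$ for all problems with $S\le T$ and defect below some positive threshold.

**Corollary 4.** *For the systems in Theorem 3(b) and large $T$, the least number of integrals in an efficient bound is $\Theta(\log T)$. At width $w\ge2d^2$, the least depth is $\Theta(1+\log T/\log w)$.*

*Proof.* Apply (a) with $S_0=T$, $\varepsilon=1$, and $b=2$ or $b=\lfloor w/d^2\rfloor$. By (b), no bound with $(Cw^4)^D\le\sqrt T$ is efficient. A formula with $m$ integrals can be arranged with depth $m$ and width 1. ∎

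## 3 Results

We now apply Section 2 to some familiar equations. First, consider

$$
\theta^{(d)}+a_{d-1}\theta^{(d-1)}+\dots+a_1\theta'+F(\theta)=h(t), \tag{5}
$$

with constant $a_i$ and networks whose values lie in an open interval $U_1$. We write it as a system with $U=U_1\times\mathbb R^{d-1}$. Then $A(x)$ is a companion matrix that depends only on $F'(x_1)$.

The lower bounds remain true when only scalar networks, forcings and residuals are admitted. Indeed, each curve in Appendix C can be replaced by $(v_1,v_1',\dots,v_1^{(d-1)})$ without changing $\Phi$. The one nonzero residual used there can be put in the last component, because a companion system is controllable from that component.

Suppose $d\ge2$ and $F'$ takes two values on $U_1$. The corresponding Jacobians have different determinants and a nilpotent difference. Two triangular matrices with a nilpotent difference have equal diagonals, so these Jacobians are not simultaneously triangularizable. Hence:

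> Equation (5) has a tight closed-form bound, in the sense of Theorem 1(a), if and only if $d=1$ or $F$ is affine on $U_1$.

These are the two cases listed under i) in the introduction.

Next, take $d=2$ and $a_1=\gamma\ge0$, so that $\det\hat A=F'-\gamma^2/4$. If $F'$ takes two different values above $\gamma^2/4$, the corresponding flows $e^{t\hat A}$ are periodic and generate $SL_2(\mathbb R)$. The system is then steerable. This includes the double-well Duffing oscillator on a large enough $U_1$, and the pendulum

$$
\theta''+\gamma\theta'+\sin\theta=h(t),\qquad 0\le\gamma<2,\quad U_1=\mathbb R .
$$

For the pendulum, $\Lambda=\kappa-\gamma/2$ with $\kappa^2=1+\gamma^2/4$. This rate is attained at $\theta=\pi$, and the norm $(\kappa^2y^2+(y'+\gamma y/2)^2)^{1/2}$ of a linearized solution $y$ grows no faster. In particular, every fixed-size bound for the undamped pendulum overestimates a bounded error by a factor of order $e^{(1-\varepsilon)T}$, and an efficient bound takes $\Theta(\log T)$ integrals.

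Finally, consider Euler's rigid body, $f(u)=(a_1u_2u_3,\,a_2u_3u_1,\,a_3u_1u_2)$ with all $a_i\ne0$, on a ball centered at the origin. Since $A(-x)=-A(x)$, the products of the flows form a group. The Jacobians are traceless and act irreducibly on $\mathbb C^3$, so they generate a semisimple algebra. Two of the $a_i$ share a sign, which gives a Jacobian with a positive eigenvalue. Theorem 2 and Corollary 4 therefore apply.

## 4 Conclusions and future work

We characterized the systems for which residual integrals give a tight error bound. For steerable systems that do not expand volume, the Grönwall exponent is the best that a formula of fixed size can guarantee on stable problems. In the volume-preserving case, $\Theta(\log T)$ integrals are necessary and sufficient for an efficient bound.

The lower bounds are worst-case statements over the forcing, so they do not exclude a good formula for one particular forcing. The bound of Theorem 3(a) assumes exact integration. The optimal rate for systems that are neither triangularizable nor steerable remains open, as does the optimal size for dissipative systems.

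## A Keeping a sum of curves constant

A *route* is a continuous piecewise linear map $[0,1]\to[0,1]$ that fixes 0 and 1. It need not be monotone. A *chord* of a curve $\gamma$ is a difference $\gamma(s')-\gamma(s)$. We use four classical facts.

- **Mountain climbing** (Whittaker, 1966). For routes $s_1,\dots,s_k$ there are routes $h_i$ with $s_1\circ h_1=\dots=s_k\circ h_k$. The case of $k$ routes follows from that of two. A plateau is crossed by one climber while the others wait.
- **Shapley–Folkman** (Starr, 1969). A point of $\sum_j\operatorname{conv}\mathcal M_j\subset\mathbb R^m$ is a sum of points $X_j\in\operatorname{conv}\mathcal M_j$, with $X_j\in\mathcal M_j$ for all but at most $m$ indices.
- **Steinitz** (Grinberg and Sevast'yanov, 1980). In a $w$-dimensional normed space, vectors of norm at most 1 with sum zero can be ordered so that all partial sums have norm at most $w$.
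- **Browder** (1960). If $\mathcal F:[0,1]^w\times[0,1]\to[0,1]^w$ is continuous, then $\{(c,\tau):\mathcal F(c,\tau)=c\}$ has a connected subset that meets both $\tau=0$ and $\tau=1$.

**Lemma 5.** *Let $N=19w^4$, and let $\gamma_j,y_j:[0,1]\to\mathbb R^w$ be continuous for $j=1,\dots,N$. Suppose each $y_j(\tau)-y_j(0)$ is a sum of three chords of $\gamma_j$. For every $\delta>0$ there are an index $j_*$ and continuous maps $\tau_j:[0,1]\to[0,1]$, with $\tau_{j_*}$ a route, such that*

$$
y_{j_*}\circ\tau_{j_*}+\sum_{j\ne j_*}\gamma_j\circ\tau_j
$$

*stays within $2\delta$ of a constant.*

*Proof.* **Step 1: choosing $j_*$.** We shorten the curves until none of them dominates, adapting the leverage reweighting of Cohen et al. (2015). Put $\alpha=1/(18w^3)$, and let $\mathbb B$ be the Euclidean unit ball. For $\vartheta\in[0,1]^N$ define

$$
\Sigma_j=\{\gamma_j(s')-\gamma_j(s):|s'-s|\le\vartheta_j\},\qquad Z=\delta\mathbb B+\sum_j\operatorname{conv}\Sigma_j .
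$$

These compact symmetric sets increase continuously with $\vartheta$. The set of $\vartheta$ for which $\Sigma_j\subset\alpha Z$ for all $j$ is closed and contains 0. Choose $\vartheta$ in this set with $\sum\vartheta_j$ maximal, and let $\|\cdot\|$ be the norm with unit ball $Z$.

Take coordinates in an Auerbach basis $e_1,\dots,e_w$ of this norm. Then $e_k\in Z$ and $\max_k|x_k|\le\|x\|\le\sum_k|x_k|$.

If $\vartheta_j<1$, maximality gives $p_j\in\Sigma_j$ with $\|p_j\|=\alpha$. All signed sums of these $p_j$ lie in $Z$, so $\sum_j|(p_j)_k|\le1$ for each $k$. There are therefore at most $w/\alpha<N$ such indices. Choose $j_*$ with $\vartheta_{j_*}=1$, and put $y(\tau)=y_{j_*}(\tau)-y_{j_*}(0)$. Then $\|y(\tau)\|\le3\alpha$.

**Step 2: assigning curves to directions.** Write $e_k=b_k+\sum_jx_{jk}$ with $b_k\in\delta\mathbb B$ and $x_{jk}\in\operatorname{conv}\Sigma_j$. Let $b$ be the matrix with columns $b_k$. Let $\mathcal M_j$ be the set of $w\times w$ matrices with one column in $\Sigma_j$ and the others zero. Then $(1-b)/w\in\sum_j\operatorname{conv}\mathcal M_j$.

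Apply Shapley–Folkman, and discard $j_*$ and the at most $w^2$ exceptional indices. Each discarded matrix maps $[0,1]^w$ into $\alpha Z$. The other indices split into groups $G_1,\dots,G_w$ according to their column, and each carries a chord $\sigma_j=\gamma_j(s_j')-\gamma_j(s_j)$ with $|s_j'-s_j|\le\vartheta_j$. With $V_k=\sum_{j\in G_k}\sigma_j$,

$$
\Big\|\sum_kc_kV_k-\frac{c-bc}{w}\Big\|\le(w^2+1)\alpha\qquad\text{for }c\in[0,1]^w .
$$

Order each nonempty $G_k$ by applying the Steinitz lemma to the vectors $\sigma_j-V_k/|G_k|$, whose norms are at most $2\alpha$. As $c_k$ runs over $[0,1]$, move the parameters of these curves linearly from $s_j$ to $s_j'$, one at a time and in equal intervals of $c_k$. Their total displacement stays within $(2w+2)\alpha$ of $c_kV_k$.

Keep the exceptional curves fixed, and let $\Gamma(c)$ be the displacement summed over all groups. Then

$$
E(c,\tau):=\Gamma(c)+y(\tau)-\frac{c-bc}{w}\qquad\text{satisfies}\qquad\|E\|\le(3w^2+2w+4)\alpha\le\frac1{2w}.
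$$

**Step 3: compensating.** Let $c^0$ be the center of the cube. The map $\mathcal F=c^0-wE$ takes values in the cube. At its fixed points, $\Gamma(c)+y(\tau)=(c^0-bc)/w$, which is within Euclidean distance $\delta$ of $c^0/w$.

By Browder's theorem, the relatively open set on which this distance is less than $2\delta$ has a component that meets $\tau=0$ and $\tau=1$. That component contains a polygonal path between these two faces, and the path defines the $\tau_j$. ∎

## B Hiding a product from nested integrals

Let $H$ be a connected matrix Lie group whose Lie algebra satisfies $[\mathfrak h,\mathfrak h]=\mathfrak h\ne0$. A *ball* is the image under $\exp$ of a closed ball about 0 in $\mathfrak h$, small enough to lie in an exponential chart. All paths in balls start at 1, and $[a,b]=aba^{-1}b^{-1}$.

For balls $Q'\subset Q$, write $Q'\prec_\nu Q$ if for every path $g$ in $Q'$ there are a route $s$ and paths $a_l,b_l$ in $Q$ with

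$$
(g\circ s)\,[a_1,b_1]\cdots[a_\nu,b_\nu]\equiv1. \tag{6}
$$

**Lemma 6.** *For every ball $Q$ there is a ball $Q'\prec_{\dim H}Q$. Moreover, $Q\prec_\nu Q$ for some $\nu$.*

*Proof.* Choose a basis of $\mathfrak h$ of the form $[X_l,Y_l]$, and put $b_l=e^{\epsilon Y_l}\in Q$. The partial derivatives of $t\mapsto\prod_l[e^{t_lX_l},b_l]$ at 0 are $X_l-b_lX_lb_l^{-1}=\epsilon[X_l,Y_l]+O(\epsilon^2)$. For small $\epsilon$, this map is therefore a local diffeomorphism.

On a small ball $Q'$ we can thus write $g^{-1}=\prod_l[a_l(g),b_l]$, with continuous $a_l(g)\in Q$ and $a_l(1)=1$. To obtain Eq. (6), first move the $b_l$ from 1 to their values while $g=a_l=1$, and then follow the path $g$. For the second claim, write $e^X=(e^{X/m})^m$ with $m$ so large that $e^{X/m}\in Q'$ whenever $e^X\in Q$. ∎

Fix balls $Q_D\prec_\nu\dots\prec_\nu Q_0$. Put $K=19(4\nu+1)w^4$ and $\mu=\max_{g\in Q_0}\|g\|$. Divide $I$ into $n$ consecutive *windows*, where $K^D$ divides $n$, and group them consecutively into *$i$-blocks* of $K^i$ windows.

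Consider problems indexed by $q\in Q_0^n$. We assume that the data on window $j$ depend only on $q_j$, continuously in the uniform norm, and that the data at 0 and $T$ do not depend on $q$. For a block $J$, let $\pi_J(q)$ be the product of its $q_j$, with later factors on the left.

**Lemma 7.** *Fix a closed-form bound of depth $D$ and width $w$, and an element $g_J\in Q_D$ for each $D$-block $J$. There are $q,q'\in Q_0^n$ with the same value of $\mathcal B(T)$ such that, for all these blocks,*

$$
\pi_J(q)=1,\qquad\pi_J(q')=g_J .
$$

*In addition, $\|q_j\cdots q_1\|\le\mu^{(4\nu+1)D+1}$ for all $j$.*

*Proof.* Suppose first that the formula has no maxima. Its layers depend continuously on $q$. By Eq. (3), the increment of $z_i$ over a block is determined by the $q_j$ in that block and by the values of $z_{<i}$ at its left endpoint and at $T$.

By compactness, there is a function $\omega$ with $\omega(\delta)\to0$ as $\delta\to0$ and the following property. If two parameter vectors agree on a block, and those values of $z_{<i}$ differ by at most $\delta$, then the increments differ by at most $\omega(\delta)$.

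We prove the following statement by induction on $i$.

**$(P_i)$** Let $\delta>0$, and let a path $g_J(\cdot)$ in $Q_i$ be given for each $i$-block. Then there are continuous maps $q_J:[0,1]\to Q_0^J$ and routes $s_J$ such that:

1. $\pi_J(q_J(\tau))=g_J(s_J(\tau))$ for all $\tau$.
2. As the parameters $\tau_J$ of the blocks vary independently, the values of $z_1,\dots,z_i$ at the endpoints of the $i$-blocks vary by at most $\delta$.
3. All initial partial products within an $i$-block have norm at most $\mu^{(4\nu+1)i+1}$.

For $i=0$, take $q_J=g_J$. Now assume $(P_{i-1})$.

*Packs.* Split each $i$-block $J$ into $N=19w^4$ *packs*, each made of $4\nu+1$ consecutive $(i-1)$-blocks. Write Eq. (6) for $g_J$. It is a word in $4\nu+1$ letters $g_J\circ s$, $a_l^{\pm1}$, $b_l^{\pm1}$, each a path in $Q_{i-1}$. In every pack, assign these letters to the $(i-1)$-blocks from right to left.

Apply $(P_{i-1})$ with a tolerance $\delta'$ to be chosen below. By mountain climbing, we can reparametrize so that all blocks in a pack have the same route. Properties 1–3 are preserved.

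Give each pack three parameters $(\tau^g,\tau^a,\tau^b)$, one for each type of letter. The product of the pack is 1 on each of the segments

$$
(\tau,\tau,\tau),\qquad(0,\tau,0),\qquad(0,0,\tau),\qquad 0\le\tau\le1. \tag{7}
$$

On the segment $(\tau,0,0)$, the product is $g_J$ composed with a route.

*Additivity.* For an $(i-1)$-block, let $\phi(\tau)$ be the increment of $z_i$ over it when its own parameter is $\tau$ and all the others are 0. By property 2, the increment is within $\omega(\delta')$ of $\phi(\tau)$ whatever the other parameters are. Summing these functions over pack $j$ gives a function of the form

$$
R_j(\tau^g,\tau^a,\tau^b)=\phi_j^g(\tau^g)+\phi_j^a(\tau^a)+\phi_j^b(\tau^b).
$$

*Compensation.* Let $\gamma_j$ be $R_j$ along a tour that runs out and back along each segment in Eq. (7). Let $y_j(\tau)=R_j(\tau,0,0)$. Writing $R_j^0=R_j(0,0,0)$, we have

$$
y_j(\tau)-y_j(0)=\big[R_j(\tau,\tau,\tau)-R_j^0\big]+\big[R_j^0-R_j(0,\tau,0)\big]+\big[R_j^0-R_j(0,0,\tau)\big].
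$$

This is a sum of three chords of $\gamma_j$, so we can apply Lemma 5 with tolerance $\delta'$. Define $q_J$ by moving pack $j_*$ along $(\tau_{j_*},0,0)$, and every other pack along its tour according to $\tau_j$.

All packs except $j_*$ have product 1, which gives property 1. The increment of $z_i$ over $J$ is within $K\omega(\delta')+2\delta'$ of a constant. Property 2 follows if $\delta'\le\delta$ and $2n(K\omega(\delta')+2\delta')\le\delta$. Such a $\delta'$ can be fixed in advance, since $\omega$ does not depend on the construction.

A partial product in $J$ consists of a partial product in one $(i-1)$-block, at most $4\nu$ letters from the same pack, and at most one nontrivial product of an earlier pack. The letters and the pack product lie in $Q_0$. This gives property 3 and completes the induction.

Apply $(P_D)$ to paths from 1 to the prescribed $g_J$. Setting all $\tau_J=0$ gives $q$, and setting all $\tau_J=1$ gives $q'$. Their layers at $T$ differ by at most $\delta$. Letting $\delta\to0$ and using compactness, we obtain a pair with $z(T)$ exactly equal, and hence with the same $\mathcal B(T)$.

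Finally, suppose the formula contains running maxima. Replace each $\max_{s\le t}\psi(s)$ by

$$
\frac1p\log\Big(e^{p\psi(0)}+\int_0^te^{p\psi(s)}ds\Big).
$$

The data at 0 are fixed, so $\psi(0)$ is a continuous function of the lower layers at $T$. The new formula therefore uses only integrals and has the same depth and width. By equicontinuity and induction on the layer, the replacements converge to the original quantities as $p\to\infty$, uniformly in $t$ and $q$. Apply the result for each $p$ and pass to a convergent subsequence of pairs. ∎

## C Obtaining the lower bounds

Fix $x_0\in U$. A *pulse* is a smooth curve in $U$ that equals $x_0$ near both ends, so that pulses can be concatenated. The *normalized propagator* $\hat\Phi=\Phi/(\det\Phi)^{1/d}$ is the propagator of $\hat A$. Families of pulses below are continuous in the $C^\infty$ topology.

**Lemma 8.** *(a) Let the $A(x)$, $x\in U$, generate a non-solvable Lie algebra $\mathfrak g$. Let $\mathfrak h$ be the term at which its derived series stabilizes, and let $H\subset G$ be the corresponding connected groups. For every $\ell>0$ there are $g_0\in G$, a ball $Q\subset H$, and a family of pulses $v_g$, $g\in Q$, with length $\ell$ and propagator $g_0g$.*

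*(b) Let the system be steerable, with group $H$. There are $\ell>0$, a ball $Q\subset H$, and a family of pulses $v_g$, $g\in Q$, with length $\ell$ and normalized propagator $g$.*

*Proof.* (a) The pairs $(A(x),1)$ generate the Lie algebra of a connected subgroup $\tilde G\subset G\times\mathbb R$, and this algebra contains $\mathfrak h\times\{0\}$. The accessibility theorem of Krener (1974) gives $x_1,\dots,x_m\in U$ such that

$$
(t_1,\dots,t_m)\mapsto e^{t_m(A(x_m),1)}\cdots e^{t_1(A(x_1),1)}
$$

is a local diffeomorphism into $\tilde G$ at some positive durations with sum less than $\ell/2$.

Let $v$ rest at $x_k$ for time $t_k$, and join $x_0,x_1,\dots,x_m,x_0$ by short smooth transitions that are constant near their ends. The transitions insert fixed factors close to the identity of $\tilde G$, so the map remains a local diffeomorphism. Invert it on the left translate of a small $Q\times\{0\}$ by its value at those durations. This gives pulses of a common length, which we extend to length $\ell$ by resting at $x_0$.

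(b) Apply the same construction to $\hat A$, for which $G=H$. By steerability, $g_0^{-1}$ is a product of flows with nonnegative times. Smoothing as before gives a pulse whose normalized propagator $g_1$ is as close to $g_0^{-1}$ as we wish. Append this pulse to each $v_g$. The elements $g_1g_0g$ then cover a ball, and we relabel the family by them. ∎

**Proof of Theorem 1(b).** By Lie's theorem, $\mathfrak g$ is not solvable. Take $\nu=\dim H$, $n=K^D$ and $\ell=T/(n+1)$, and apply Lemma 8(a). Since $H$ is normal in $G$, there is a ball $Q_0$ with $g_0^{j-1}Q_0g_0^{1-j}\subset Q$ for all $j\le n$. Choose $Q_1,\dots,Q_D$ by Lemma 6. Choose $g\in Q_D$ and a vector $e$ with $ge\ne e$.

As the $j$-th piece of $v$, use the pulse with propagator $g_0^jq_jg_0^{1-j}$. Then $\Phi(n\ell)=g_0^nq_n\cdots q_1$. Put $v=x_0$ on $[n\ell,T]$, and attach this interval to the last window.

Take $\eta(0)=\lambda e$ and $r=\lambda r_1$, where $r_1$ is smooth, is supported in $(n\ell,T)$, and satisfies $\int_0^\ell e^{-sA(x_0)}r_1(n\ell+s)\,ds=g_0^ne$. The defect is a fixed multiple of $\lambda$, and

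$$
\eta_0(T)=\lambda\,e^{\ell A(x_0)}g_0^n\,(q_n\cdots q_1-1)\,e .
$$

Lemma 7 gives two problems with the same $\mathcal B(T)$. The first has $\eta_0(T)=0$. The second has $|\eta_0(T)|=2c\rho$ for a fixed $c>0$. Since the bound holds for the second problem, Eq. (2) shows that the first has the required properties. ∎

In the next two proofs we use Lemma 8(b), take $Q_0=\dots=Q_D=Q$, and choose $\nu$ with $Q\prec_\nu Q$. We set $r=0$ and $\eta(0)=\rho e$ for a unit vector $e$.

We also use standard facts about connected semisimple matrix groups (Knapp, 2002). There is a Cartan decomposition $H=\mathcal K\exp(\mathfrak a)\mathcal K$, where $\mathcal K$ is compact and $\mathfrak a$ is simultaneously diagonalizable over $\mathbb R$. The finite Weyl group $W$ acts on $\mathfrak a$ through conjugation by elements of $\mathcal K$, and it fixes only 0.

**Proof of Theorem 2.** By compactness, there is $n_1$ such that every element of $\mathcal K$ is a product of $n_1$ elements of $Q$.

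For $\tau>2$ we have $\sup_v\|\Phi(\tau)\|\ge e^{\Lambda\tau}$. Modifying a nearly extremal curve in its first and last unit of time gives a pulse of length $\tau$ with $\|\Phi\|\ge c_1e^{\Lambda\tau}$. Write its propagator as $\chi\,k\,a\,k'$, with $\chi>0$, $k,k'\in\mathcal K$ and $a\in\exp\mathfrak a$. The largest eigenvalue $\lambda_a$ of $a$ satisfies

$$
\chi\lambda_a\ge c_2e^{\Lambda\tau},
$$

where $c_1,c_2>0$ do not depend on $\tau$.

Let $k_1,k_2,\ldots\in\mathcal K$ run periodically through representatives of $W$. Add $n_1$ pulses $v_g$ at each end of the long pulse to obtain a pulse $p_j$ with normalized propagator $k_jak_j^{-1}$. After each $p_j$, insert a gap of $n_1K^D$ variable pulses, each of the form $v_{q_l}$.

A *stage*, made of $p_j$ and its gap, has length $\tau+\ell'$, where $\ell'=(2+K^D)n_1\ell$. Use $m=\lfloor T/(\tau+\ell')\rfloor$ stages, and rest at $x_0$ for the remaining time. Each variable pulse defines a window, and each fixed piece is attached to an adjacent window. Choose $e$ so that $k_1^{-1}e$ is an eigenvector of $a$ for $\lambda_a$.

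Each gap contains $n_1$ $D$-blocks. Lemma 7 therefore gives two problems with the same $\mathcal B(T)$, in which the $j$-th gap has normalized propagator $1$ and $k_{j+1}k_j^{-1}$ respectively. If $m=0$, take both problems to be the constant one.

In the first problem, the factors $k_jak_j^{-1}$ commute. Their product over one period is 1, because the sum of a $W$-orbit in $\mathfrak a$ is fixed by $W$. Thus $\hat\Phi$ and $\hat\Phi^{-1}$ are bounded independently of $T$. Since $\operatorname{tr}A\le0$, so is $S$. Equation (2) then gives $\max|\eta|\le C\rho$ for small $\rho$.

In the second problem, the normalized propagator after $m$ stages telescopes to $k_{m+1}a^mk_1^{-1}$. The scalar factor in each stage is at least $\chi e^{-L\ell'}$. Hence

$$
|\eta_0(T)|\ge c_3\big(c_2e^{\Lambda\tau-L\ell'}\big)^m\rho,
$$

with $c_3>0$ independent of $T$. Choose $\tau$ so large that $c_2e^{\Lambda\tau-L\ell'}\ge e^{(\Lambda-\varepsilon)(\tau+\ell')}$. Since the bound holds for the second problem, Eq. (2) gives the claimed lower bound on the common value $\mathcal B(T)$. ∎

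**Proof of Theorem 3(b).** Here $\Phi=\hat\Phi$. Since $\Lambda>0$, the group $H$ is not compact. So some $g\in Q\cap\exp\mathfrak a$ has an eigenvalue $e^\beta>1$, and we let $e$ be a corresponding unit eigenvector.

Use $m=\lfloor T/(\ell K^D)\rfloor$ $D$-blocks of pulses $v_{q_j}$. Fill the remaining time with pulses whose propagator is 1, followed by a rest shorter than $\ell$. Apply Lemma 7 with $g_J=g$ in every block. If $m=0$, the two problems again coincide.

The first problem has $\|\Phi(t)\|\le e^{L\ell}\mu^{(4\nu+1)D+1}$. Since $\det\Phi=1$, it follows that $S\le\max_t\|\Phi(t)\|^d\le C^D$. The second has $|\eta_0(T)|\ge e^{-L\ell}e^{\beta m}\rho$. For $C\ge19(4\nu+1)\max(1,\ell/\beta)$ we have $\beta m\ge T/(Cw^4)^D-\beta$. Equation (2) completes the proof, after enlarging $C$. ∎

## D Obtaining the accurate bound

We prove Theorem 3(a) by evaluating a prefix-product tree (Ladner and Fischer, 1980) with integrals. Let $m=\lceil\log_b(T/\delta_0)\rceil$, and divide $I$ into $b^m$ windows $[t_j,t_{j+1}]$ of length $\Delta\le\delta_0$. Define $Y(0)=1$ and, on each window,

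$$
Y(t)=(1+X(t))\,Y(t_j),\qquad X(t)=\int_{t_j}^tA(v(s))\,ds .
$$

Since $\|X\|\le L\Delta\le\frac12$, we have $Y'=(A+E)Y$ with $\|E\|\le2L^2\Delta$. Write $Y(t,s)=Y(t)Y(s)^{-1}$.

**Computing $Y$.** An integral can be restarted at prescribed times, to any accuracy. Let $k(t)$ count the restarts up to time $t$. Then

$$
R^{-k(t)}\int_0^tR^{k(s)}y(s)\,ds
$$

differs from the restarted integral of $y$ by at most $T\sup|y|/R$, for any $R>1$.

Group the windows into blocks of $b^i$. Let $P_i(t)=Y(t,s)$, where $s$ is the start of the block of that size containing $t$. The first layer gives $P_0=1+X$.

To pass from $P_{i-1}$ to $P_i$, we store the final values of $P_{i-1}$ on the first $b-1$ sub-blocks of each block. Each value is obtained by integrating $P_{i-1}$ against a narrow bump of unit mass just before the end of its sub-block, with a restart at every block boundary. This takes $(b-1)d^2$ integrals. Then $P_i(t)$ is $P_{i-1}(t)$ times the stored values of the completed sub-blocks.

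Because $\|A\|\le L$, each $P_i$ is bounded and Lipschitz on its blocks, uniformly over all problems. Thus $m+1$ layers approximate $P_m=Y$ and its inverse uniformly, to any prescribed accuracy.

**Testing stability.** The next layer computes $\int Y^{-1}r$, $\int|r|$ and the symmetric matrix $\int Y^{-1}Y^{-\top}$, using at most $2d^2$ integrals. With $\|\cdot\|_F$ the Frobenius norm, these determine $\rho$ and

$$
\zeta(t)=Y(t)\Big[\eta(0)-\int_0^tY^{-1}r\,ds\Big],\qquad M(t)=\Big(T\int_0^t\|Y(t,s)\|_F^2\,ds\Big)^{1/2}.
$$

Choose the accuracy so that the computed values satisfy $|\tilde\zeta-\zeta|\le\varepsilon\rho/4$ and $|\tilde M-M|\le1$.

The last layer integrates the positive parts of $\tilde M-3dS_0T$ and $|\tilde\zeta|-3S_0\rho$. If both integrals over $I$ vanish and $\rho\le\delta_0$, return

$$
\mathcal B(t)=|\tilde\zeta(t)|+\varepsilon\rho/2 .
$$

Otherwise return $e^{LT}\rho$, which is a bound by Eq. (2).

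**Validity.** Suppose the tests pass. We may assume $\rho>0$. Then $M\le4dS_0T$ and $|\zeta|\le4S_0\rho$ on $I$. Variation of constants gives

$$
\eta(t)-\zeta(t)=\int_0^tY(t,s)\,(\mathcal N-E\eta)\,ds .
$$

As long as $|\eta|\le5S_0\rho$, the Cauchy–Schwarz inequality yields

$$
|\eta-\zeta|\le4dS_0T\,\big(2L^2\Delta+\tfrac52LS_0\rho\big)\,5S_0\rho\le90\,dL^2S_0^3T\delta_0\,\rho\le\varepsilon\rho/4 .
$$

This implies $|\eta|<5S_0\rho$, so by continuity the estimate holds on all of $I$. Hence $|\eta|\le\mathcal B\le|\eta|+\varepsilon\rho$.

**Stable problems pass the tests.** Suppose $S\le S_0$ and $\rho\le\delta_0$. Since $2L^2\Delta S_0T\le\frac12$, variation of constants gives $\|Y(t,s)\|\le2S_0$ for $s\le t$. Therefore $M\le2\sqrt d\,S_0T$ and $|\zeta|\le2S_0\rho$, and both tests pass. ∎
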